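# Simultaneous confidence bands in nonparametric regression with coverage error of every polynomial order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumann and Polzehl (1998) calibrated simultaneous bands around a local polynomial estimator by the wild bootstrap and bounded the coverage error by $n^\delta(nh)^{-1/2}+(nh\log n)^{1/2}h^k$. We work in their model: independent heteroscedastic errors with bounded moments of all orders, an irregular design, and $k$ bounded derivatives. The kernel is assumed Lipschitz. We keep the centre and shape of their bands and change the critical value by an asymptotically negligible, data-dependent amount. For every $\lambda$ the coverage error then becomes $O(n^{-\lambda})$, provided that $n^{\gamma-1}\le h\le n^{-1/(2k+1)}(\log n)^{-a}$ with $\gamma>0$ and $a$ large enough. Thus both terms of the earlier bound disappear, even at widths within a logarithmic factor of the optimal rate. No Cramér condition is needed. An example shows that the unmodified band can have a coverage error of logarithmic size at these widths.

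*Keywords:* Nonparametric regression; confidence bands; coverage error; wild bootstrap; local polynomial estimator; smoothing bias

*Mathematics Subject Classification:* Primary 62G15; Secondary 62G08, 62G09

## 1. INTRODUCTION

A confidence band should be narrow, and its coverage probability should be close to the nominal level. In nonparametric regression these aims seem to conflict. A large bandwidth gives a narrow band, but the bias then distorts the coverage. A small bandwidth reduces the bias, but widens the band and weakens the normal approximation.

The classical bands rest on the extreme value limit of Bickel and Rosenblatt (1973); see Eubank and Speckman (1993) for regression. This limit is approached at a logarithmic rate (Hall, 1991), and Hall (1993) showed for densities that the bootstrap does better. Neumann and Polzehl (1998), NP for short, treated regression with unequal variances and irregular design. Their Theorems 2.2 and 2.3 bound the coverage error of wild bootstrap bands by
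$$O\big(n^\delta(nh)^{-1/2}+(nh\log n)^{1/2}h^k\big),\tag{1.1}$$
where $h^k$ is the order of the bias and $\delta>0$ is arbitrary. At best this is $n^{-k/(2k+2)+\delta}$, and that rate requires a band which is wider than optimal by a power of $n$.

Later work has greatly extended the scope of the bootstrap. Chernozhukov, Chetverikov and Kato (2014) obtained polynomially small coverage errors for density bands without a limit distribution. Cattaneo, Masini and Underwood (2026) validate local polynomial bands under weaker bandwidth conditions than second-order Yurinskii couplings allow. For intervals at a single point, Calonico, Cattaneo and Farrell (2022) give expansions of the coverage error, which contain a term of order $(nh)^{-1}$ and terms due to bias.

The highest orders of accuracy known to us concern maxima of high-dimensional sums. Koike (2026) reaches $n^{-1}$, up to logarithms, assuming Stein kernels and an invertible covariance matrix. Das (2026) reaches $n^{-2}$, up to logarithms, under Cramér and spectral conditions. Jirak and Peer (2027) obtain expansions of any order under a Cramér condition and with correlations bounded away from one; their remainder contains a fixed negative power of the dimension. None of these three papers has to deal with smoothing bias, and their conditions exclude lattice errors.

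Here we show that the conflict can be removed at the cost of a logarithmic factor in the width. We raise or lower the critical value of NP by a small fixed amount, choosing the direction from the data. Under their assumptions on errors and design, with a Lipschitz kernel and $nh\ge n^\gamma$, the coverage error becomes $O(n^{-\lambda})$ for any prescribed $\lambda$. It suffices to undersmooth by a large enough power of $\log n$. We know of no earlier band with this accuracy that is asymptotically equivalent to the bootstrap band.

The main step concerns the bias. We show that the coverage probability is a bounded analytic function of a very large number of local mean shifts. The correction it requires can be estimated almost without bias, although the shifts themselves cannot be estimated. This works because each location contributes very little to the probability of leaving the band.

Several ingredients are borrowed:

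- Lou, Bresler and Pananjady (2024) use the positive part of a signed kernel to pass between statistical models. Our kernel is built on the product $\prod(1+\mathrm ity_i)$ of McLeish (1974).
- Unbiased estimation by Hermite polynomials follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Splitting a normal vector by added noise is discussed by Rasines and Young (2023).
- Härdle and Marron (1991) use an oversmoothed pilot estimator for error bars.
- Randomizing to attain a level goes back to Stevens (1950), and taking the random number from the data to Korn (1987). Sums modulo a prime are a standard tool for extracting such numbers (Kamp et al., 2011).

Our result describes what accuracy is attainable. The construction is not proposed as a practical algorithm.

## 2. THE METHOD AND THE MAIN RESULT

We observe
$$Y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
with nonrandom $x_1\le\dots\le x_n$ in $[0,1)$. Let $\hat m(x)=\sum_iw_i(x)Y_i$ be the local polynomial estimator of degree $p$ with kernel $K$ and bandwidth $h$. Fix $\alpha\in(0,1)$. We assume the following.

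$(A_E)$ The $\varepsilon_i$ are independent, $E\varepsilon_i=0$, $0<v_{\inf}\le v_i:=E\varepsilon_i^2\le v_{\sup}$, and $E|\varepsilon_i|^M\le C(M)$ for all $i$ and $M$.

$(A_D)$ There are $C_1,C_2>0$ such that, for $0\le a<b\le1$,
$$C_1(n(b-a)-\log n)\le\#\{i:x_i\in[a,b)\}\le C_2(n(b-a)+\log n).$$

$(A_S)$ $m\in C^k[0,1]$ and $\sup|m^{(k)}|\le C_3$, where $1\le k\le p+1$.

$(A_K)$ $K$ is nonnegative and Lipschitz, and $K(u)>0$ if and only if $|u|<1$.

The first three conditions are those of NP, with the derivative bound made explicit. They state only continuity of $K$, but their proof uses a Lipschitz-type bound on differences of the weights.

Put $N=nh$ and $g=n^{-1/(2k+1)}$. The method has one tuning parameter, an integer $L$.

$(A_H)$ For some fixed $\gamma\in(0,1)$,
$$N\ge n^\gamma,\qquad L\ge(\log n)^8,\qquad A:=\frac{\log(g/h)}{\log L}\ge A_0.$$

Here $A_0\ge100/\gamma$ is a constant, fixed in the proof of Proposition 2.1. Both $A_0$ and the generic constants $c,C>0$ depend only on $\alpha,\gamma,p,k,K$ and the constants in the assumptions. Throughout, $n$ is sufficiently large. A quantity is *negligible* if it is $O(n^{-\lambda})$ for every $\lambda$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All bounds are uniform over the models, bandwidths and values of $L$ allowed above.

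We recall the bands of NP. Let $\hat\varepsilon_i=Y_i-\hat m(x_i)$, and let $\varepsilon_i^*$ be $\hat\varepsilon_i$ times an independent standard normal or Rademacher variable. Set $\hat v(x)=\sum_iw_i^2(x)\hat\varepsilon_i^2$. Take $\hat s\equiv1$ for bands of uniform size and $\hat s=(N\hat v)^{1/2}$ for bands of variable size. Define
$$T=\sup_{x\in[0,1]}\frac{\sqrt N|\hat m(x)-m(x)|}{\hat s(x)},\qquad T^*=\sup_{x\in[0,1]}\frac{\sqrt N|\sum_iw_i(x)\varepsilon_i^*|}{\hat s(x)}.$$
The band $\hat m\pm t\hat s/\sqrt N$ covers $m$ exactly when $T\le t$. NP use the conditional $(1-\alpha)$-quantile $t^*$ of $T^*$. We construct a new critical value $\hat t$ in four steps.

**Step 1: a pilot sample.** Let $l_0=\lceil\log n\rceil$ and set aside the first $l_0^7$ observations for Step 4. Divide $[0,1]$ into $J=\lceil L/h\rceil$ cells of equal length. From the $n_j$ remaining indices in cell $j$, draw a set $\mathcal P_j$ of $\lceil n_j/L\rceil$ indices without replacement. The other indices form a set $\mathcal M_j$ of size $b_j$. Let $\mathcal F$ be the $\sigma$-field generated by the sets $\mathcal P_j$ and the observations in them.

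Let $\check m$ be the local polynomial estimator with bandwidth $g$ computed from these pilot observations. Put $\check\varepsilon_i=Y_i-\check m(x_i)$ and
$$\sigma_j^2=L^{-2}+\frac1{|\mathcal P_j|}\sum_{i\in\mathcal P_j}\check\varepsilon_i^2,\qquad a_j(x)=\sigma_j\Big(\frac N{b_j}\Big)^{1/2}\sum_{i\in\mathcal M_j}w_i(x).$$
Take $s\equiv1$ for uniform size and $s^2=\sum_ja_j^2$ for variable size, and define
$$M(z)=\sup_x\frac{|\sum_ja_j(x)z_j|}{s(x)},\qquad z\in\mathbb R^J.$$
Let $G\sim N(0,I_J)$. Since $M$ is a nonzero seminorm, $M(G)$ has a continuous conditional distribution. Let $t_\pm$ be its quantiles with
$$P(M(G)\le t_\pm\mid\mathcal F)=1-\alpha\pm L^{-1}.$$

**Step 2: replacing the cell sums.** Let $\phi$ be the standard normal density. For $i\in\mathcal M_j$ put $y_i=\check\varepsilon_i/(\sigma_j\sqrt{b_j})$, and let
$$f_j=\prod_{i\in\mathcal M_j}\Big(1-y_i\frac d{dz}\Big)\phi.$$
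This function integrates to one. Draw $Z_1,\dots,Z_J$ independently, $Z_j$ from the density proportional to $\max(f_j,0)$. The function $f_j$ is affine in each $y_i$, so its expectation involves only the means of the errors.

**Step 3: correcting for the unknown means.** Write $\phi_J(z)=\prod_j\phi(z_j)$, also for complex arguments. For $\zeta\in\mathbb C^J$ define
$$\Pi_\pm(\zeta)=\int_{M(z)\le t_\pm}\phi_J(z-\zeta)\,dz,\qquad\Theta(\zeta)=\frac{1-\alpha-\Pi_-(\zeta)}{\Pi_+(\zeta)-\Pi_-(\zeta)}.$$
The function $\Theta$ is analytic near $0$, and $\Theta(0)=1/2$. Let $\Theta_R(\zeta)=\sum_{|\nu|\le R}\theta_\nu\zeta^\nu$ be its Taylor polynomial of degree
$$R=\Big\lceil\frac{\log n}{\sqrt A\,\log L}\Big\rceil.$$
Let $H_\nu$ be the Hermite polynomials, so that $EH_\nu(G+\zeta)=\zeta^\nu$, and put
$$\hat\theta(z)=\sum_{|\nu|\le R}\theta_\nu L^{|\nu|}H_\nu(z).$$
Draw $W\sim N(0,I_J)$ and a uniform variable $V$ on $(0,1)$, independently of everything else. Set
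$$Z'=\frac{LZ+W}{\sqrt{1+L^2}},\qquad Z''=\frac{Z-LW}{\sqrt{1+L^2}},$$
$$\mathcal A=\{M(Z')\le t_-\}\cup\{t_-<M(Z')\le t_+,\ V\le\hat\theta(Z'')\}.$$
Finally, integrate out all auxiliary randomness:
$$\hat\pi=P(\mathcal A\mid Y_1,\dots,Y_n).$$
This statistic does not depend on the observations set aside in Step 1.

**Step 4: the critical value.** Let $P_0$ be the least prime exceeding $(\log n)^2$. Split the observations set aside into $l_0$ runs of length $l_0^6$. Let $u_r\in\{0,\dots,P_0-1\}$ be the sum of $\lfloor Y_i\log n\rfloor$ over run $r$, modulo $P_0$. Put $U=\sum_{r=1}^{l_0}u_rP_0^{-r}$ and
$$\hat t=\begin{cases}t^*+L^{-1/5}&\text{if }U<\hat\pi,\\ t^*-L^{-1/5}&\text{otherwise.}\end{cases}\tag{2.1}$$
Like $t^*$, this is a function of the data alone. On the negligible event that $\hat s$ has a zero, the band may be defined arbitrarily.

We now state the properties of the construction. All proofs are in Section 4.

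**Remark 2.1.** Put $\Lambda=n^{\gamma/100}$. The errors agree w.o.p. with errors that satisfy $(A_E)$, with slightly changed constants, and are bounded by $\Lambda$. It therefore suffices to prove the theorems when $|\varepsilon_i|\le\Lambda$. We assume this bound, together with the five conditions above, in Lemmas 2.1–2.4 and Proposition 2.1.

The first lemma says that $Z$ behaves like a standard normal vector with a small random shift, provided that the shift may be complex. Put
$$\rho=L(h/g)^{1/2}=L^{1-A/2}.$$

**LEMMA 2.1.** *There is an event $\Omega_0\in\mathcal F$, holding w.o.p., on which the following is true. There is a probability measure $\mu$ on $\{\zeta\in\mathbb C^J:\|\zeta\|_\infty\le\rho\}$ such that*
$$E\big[F(Z)1\{|Z|\le n\}\mid\mathcal F\big]=\int\tilde F\,d\mu+O(e^{-\Lambda/2}),\qquad\tilde F(\zeta)=\int F(z)\phi_J(z-\zeta)\,dz,$$
*for every measurable $F$ with $|F(z)|\le(n+|z|)^{(\log n)^4}$.*

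The next lemma links the construction to the original band.

**LEMMA 2.2.** *W.o.p., $|M(Z')-T|\le CL^{-1/4}$ and $|t_\pm-t^*|\le CL^{-1/4}$.*

The third lemma is the key to removing the bias. Its first bound does not grow with $J$, and its gradient bound contains a negative power of $n$.

**LEMMA 2.3.** *On $\Omega_0$ we have $t_\pm\asymp\sqrt{\log n}$. Moreover, for $\|\zeta\|_\infty\le L^{-2}/2$,*
$$|\Pi_\pm(\zeta)|\le C,\qquad|\partial_j\Pi_\pm(\zeta)|\le d_j,\qquad\text{where }\sum_jd_j^2\le CL^5n^{-c_1}.$$
*The $d_j$ do not depend on $\zeta$, and the constant $c_1>0$ does not depend on $A_0$.*

**PROPOSITION 2.1.** *$|E\hat\pi-(1-\alpha)|\le2n^{-\sqrt A/4}$, up to a negligible term.*

**LEMMA 2.4.** *$\sup_{u\in[0,1]}|P(U<u)-u|$ is negligible.*

### 2.1. Confidence Bands of Uniform Size

Let $\hat t$ be given by (2.1) with $\hat s\equiv s\equiv1$.

**THEOREM 2.1.** *Assume $(A_E)$, $(A_D)$, $(A_S)$, $(A_K)$ and $(A_H)$. Let $\lambda>0$ be fixed and $A\ge16\lambda^2$. Then*
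$$P\Big(|\hat m(x)-m(x)|\le\frac{\hat t}{\sqrt{nh}}\ \text{ for all }x\in[0,1]\Big)=1-\alpha+O(n^{-\lambda}).$$
*Moreover $|\hat t-t^*|=L^{-1/5}$, and $t^*\asymp\sqrt{\log n}$ w.o.p.*

### 2.2. Confidence Bands of Variable Size

Now let $\hat t$ be given by (2.1) with $\hat s^2=N\hat v$ and $s^2=\sum_ja_j^2$.

**THEOREM 2.2.** *Under the assumptions of Theorem 2.1,*
$$P\Big(|\hat m(x)-m(x)|\le\hat t\sqrt{\hat v(x)}\ \text{ for all }x\in[0,1]\Big)=1-\alpha+O(n^{-\lambda}).$$
*Again $|\hat t-t^*|=L^{-1/5}$, and $t^*\asymp\sqrt{\log n}$ w.o.p.*

The closeness of $\hat t$ to $t^*$ is an essential part of both statements. Undersmoothing makes $T$ estimable, by Lemma 2.2. One could therefore get the right coverage by tossing a biased coin and placing the critical value just above or just below the estimate of $T$. Such a value would not approximate a quantile of $T$. In our theorems the ratio of the new width to the old one is $1+o((\log n)^{-2})$ w.o.p.

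## 3. THE CHOICE OF THE BANDWIDTH

The bound (1.1) leads to the choice $h\asymp n^{-1/(k+1)}$. For the modified bands there is no comparable trade-off. The next statement follows by checking $(A_H)$.

**COROLLARY 3.1.** *Assume $(A_E)$, $(A_D)$, $(A_S)$, $(A_K)$ and $nh\ge n^\gamma$. The following holds for both types of band.*

*(i) For every $\lambda$ there is an $a$ such that $h\le g(\log n)^{-a}$ and $L=\lceil(\log n)^8\rceil$ give coverage error $O(n^{-\lambda})$. For $h=g(\log n)^{-a}$ the width is $O(n^{-k/(2k+1)}(\log n)^{(a+1)/2})$ w.o.p.*

*(ii) If $\log(g/h)/\log\log n\to\infty$, the single band with $L=\lceil(\log n)^8\rceil$ has coverage error $O(n^{-\lambda})$ for every $\lambda$.*

*(iii) If $h\le gn^{-\gamma}$, then for every $\lambda$ there is a $\delta>0$ such that $L=\lceil n^\delta\rceil$ gives coverage error $O(n^{-\lambda})$ and $\hat t/t^*=1+O(n^{-\delta/5})$ w.o.p.*

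The width in (i) is within a logarithmic factor of the optimal rate $(\log n/n)^{k/(2k+1)}$ for estimation in the supremum norm (Stone, 1982). Parts (ii) and (iii) include the bandwidth $n^{-1/(k+1)}$.

The gain cannot be obtained by a sharper analysis of the original band.

**PROPOSITION 3.1.** *Let $p=0$, $k=1$, $K(u)=(1-u^2)_+^3$, $x_i=(i-1)/n$ and $\varepsilon_i\sim N(0,1)$. Let $h=n^{-1/3}(\log n)^{-a}$ with $a>0$. There are functions $m=m_n$ with $|m'|\le1$ for which the unmodified band of uniform size satisfies, for large $n$,*
$$P(T\le t^*)\le1-\alpha-c(\log n)^{-3a-1}.$$

Our results do not cover $h\asymp g$ or data-driven bandwidths. We also do not claim that the modified bands are nested in $\alpha$, or that $\hat\pi$ can be computed efficiently.

## 4. PROOFS

*Proof of Remark 2.1.* The mean $e_i$ of $\varepsilon_i1\{|\varepsilon_i|\le\Lambda\}$ is negligible by $(A_E)$. Replace this truncated variable by $-\operatorname{sign}e_i$, independently with probability $|e_i|/(1+|e_i|)$. The resulting variables are independent, centred and bounded by $\Lambda$. They agree with the $\varepsilon_i$ w.o.p., their moments are uniformly bounded, and their variances differ negligibly from $v_i$. ∎

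*Preliminaries.* Within distance $h/2$ of any $x\in[0,1]$ there are $p+1$ intervals whose lengths and mutual distances are of order $h$. By $(A_D)$ each contains at least $cN$ design points. Hence the weighted Gram matrix of the powers of $(x-x_i)/h$ has eigenvalues of order $N$. By $(A_K)$ it follows that $w_i(x)=w(x,x_i)$, where
$$|w|\le C/N,\qquad w(x,u)=0\ \text{ for }|x-u|\ge h,\qquad\operatorname{Lip}(w)\le C/(Nh).\tag{4.1}$$
The weights reproduce polynomials of degree $p$, so the bias is $O(h^k)$. Put
$$\Gamma(x,x')=N\sum_iw_i(x)w_i(x')v_i.$$
From (4.1), $\sum_iw_i=1$ and the Cauchy–Schwarz inequality we get $\Gamma(x,x)\asymp1$.

Suppose that the nonrandom functions $u_i$ have Lipschitz constant at most $n^C$ and satisfy $\sum_iu_i^2\le\tau^2$ and $|u_i|\le\tau\Lambda^{-2}$, where $\tau\ge1/n$. Bernstein's inequality on a grid of polynomial size gives
$$\sup_x\Big|\sum_iu_i(x)\varepsilon_i\Big|\le\tau\log n\quad\text{w.o.p.}\tag{4.2}$$
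Under $(A_H)$ we have $L^A=g/h\le n$. Therefore
$$L\le\Lambda,\qquad N\ge\Lambda^{100},\qquad J\le n,\qquad b_j\asymp N/L,\qquad|\mathcal P_j|\asymp N/L^2.$$

We need two auxiliary lemmas.

**LEMMA 4.1.** *Let $y_1,\dots,y_b$ be real, with $\eta^2=1-\sum y_i^2>0$ and $\eta^{-3}\sum|y_i|^3\le\kappa$, where $\kappa$ is smaller than a suitable absolute constant. Define $f_0$ by*
$$\prod_i\Big(1-y_i\frac d{dz}\Big)\phi(z)=\frac1\eta f_0\Big(\frac{z-\sum y_i}\eta\Big).$$
*Then $\phi/2\le f_0\le2\phi$ on $[-\kappa^{-1/4},\kappa^{-1/4}]$, and the integral of $|f_0|$ outside this interval is at most $C\exp(-\kappa^{-1/2}/2)$.*

*Proof.* Let $\chi(w)=(1+\mathrm iw)e^{-\mathrm iw-w^2/2}$. The Fourier transform of $f_0$ is $e^{-t^2/2}\Psi(t)$, where $\Psi(t)=\prod_i\chi(ty_i/\eta)$.

The inequality $1+u\le e^u$, applied to $|1+\mathrm iw|^2$, gives $|\chi(w)|\le\exp((\operatorname{Im}w)^2)$. For $|w|\le1/2$, the derivative $(\log\chi)'(w)=-\mathrm iw^2/(1+\mathrm iw)$ has modulus at most $2|w|^2$. Use the first fact for $|w|>1/2$, and integrate the second from the real axis for $|w|\le1/2$. This gives, for all complex $w$,
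$$|\chi(w)|\le e^{2|\operatorname{Im}w||w|^2},\qquad|\chi(w)-1|\le C|w|^3e^{2|\operatorname{Im}w||w|^2}.$$
Multiplying and telescoping, we obtain
$$|\Psi(t)|\le e^{2\kappa|\operatorname{Im}t||t|^2},\qquad|\Psi(t)-1|\le C\kappa|t|^3e^{2\kappa|\operatorname{Im}t||t|^2}.$$
Shift the contour in the inversion formula by $-\mathrm iv$. With $\xi\sim N(0,1)$,
$$f_0(u)=(2\pi)^{-1/2}e^{v^2/2-uv}E\big[e^{\mathrm i\xi(v-u)}\Psi(\xi-\mathrm iv)\big].$$
For $|u|\le\kappa^{-1/4}$, the choice $v=u$ gives $|f_0(u)/\phi(u)-1|\le C\kappa^{1/4}$. For larger $|u|$, the choice $v=\kappa^{-1/4}\operatorname{sign}u$ gives $|f_0(u)|\le C\exp(-\kappa^{-1/4}|u|/2)$. ∎

**LEMMA 4.2.** *Assume $(A_E)$, $(A_D)$, $(A_S)$, $(A_K)$, $N\ge n^\gamma$ and $h\le g$. Let $\Lambda^{-1}\le\epsilon\le(\log n)^{-8}$. W.o.p. the following holds for every centred Gaussian process $X$ on $[0,1]$ with covariance $\Gamma+O(\epsilon)$ and $\|X(x)-X(x')\|_2\le C|x-x'|/h$.*

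*Let $s$ be $1$ or the standard deviation of $X$, according to the type of band, and let $q$ be the quantile function of $\sup|X|/s$. Then $s/\hat s=1+O(\epsilon)$ uniformly, and*
$$|q(u)-t^*|\le C\epsilon^{1/4}\qquad\text{for }|u-(1-\alpha)|\le\epsilon.$$

*Proof.* We may assume $|\varepsilon_i|\le\Lambda$. By (4.2), $\max_i|\hat\varepsilon_i-\varepsilon_i|\le CN^{-1/2}\log n$ w.o.p. Hoeffding's inequality on a grid then shows that the bootstrap covariance $N\sum_iw_i(x)w_i(x')\hat\varepsilon_i^2$ is uniformly within $C\Lambda^2N^{-1/2}\log n\le\epsilon$ of $\Gamma$. This proves the claim about $s/\hat s$.

Restrict both suprema to a grid of mesh $n^{-3}$. By the Lipschitz bounds, this changes them by at most $1/n$, except with conditional probability $1/n$. We use two results of Chernozhukov, Chetverikov and Kato on vectors in $\mathbb R^d$ whose coordinate variances lie in $[c,C]$.

- For two centred Gaussian vectors whose covariances differ entrywise by at most $\Delta$, the maxima are at Kolmogorov distance at most $C\Delta^{1/3}(1\vee\log(d/\Delta))^{2/3}$ (2013, Lemma 3.1).
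- For a sum of $n$ independent centred vectors with entries bounded by $B\ge n^{-1/2}$, the maximum is at Kolmogorov distance at most $C(B^2\log^7(dn))^{1/6}$ from its Gaussian counterpart (2017, Proposition 2.1).

Apply these to the grid values and their negatives, with $\Delta=C\epsilon$ and, for Rademacher multipliers, $B=C\Lambda N^{-1/2}$. Let $F$ and $F^*$ be the distribution functions of $\sup|X|/s$ and $T^*$. With $e=C\epsilon^{1/4}$ we obtain
$$F(t-e)-e\le F^*(t)\le F(t+e)+e\qquad\text{for all }t.$$
Hence $q(1-\alpha-e)-e\le t^*\le q(1-\alpha+e)+e$. The Gaussian isoperimetric inequality (Borell, 1975) gives
$$\Phi^{-1}(F(t+\delta))\ge\Phi^{-1}(F(t))+\delta/C,\qquad\delta>0,\tag{4.3}$$
where $\Phi$ is the standard normal distribution function. So $q$ is Lipschitz near $1-\alpha$, and the lemma follows. ∎

*Proof of Lemma 2.1.* **The event $\Omega_0$.** Every cell contains a fraction of order $1/L$ of pilot points. The argument for (4.1) therefore applies to $\check m$, with $h$ and $N$ replaced by $g$ and $ng/L$. By (4.2), given the sets $\mathcal P_j$, and since $g^k=(ng)^{-1/2}$, w.o.p.
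$$\sup|\check m-m|\le C(L/(ng))^{1/2}\log n\le\rho N^{-1/2}.\tag{4.4}$$
In particular $|\check\varepsilon_i^2-\varepsilon_i^2|\le3\Lambda^{-49}$.

Let $\bar v_j$ be the mean of $v_i$ over $\mathcal M_j$. Hoeffding's (1963) inequality for sampling without replacement shows that the mean of $v_i$ over $\mathcal P_j$ is $\bar v_j+O(\Lambda^{-3})$ w.o.p. His inequality for independent variables shows the same for the mean of $\varepsilon_i^2$ over $\mathcal P_j$. Thus w.o.p.
$$\max_j|\sigma_j^2-L^{-2}-\bar v_j|\le L^{-2}/4.\tag{4.5}$$
Let $\Omega_0$ be the event on which (4.4) and (4.5) hold. From now on we condition on $\mathcal F$ and work on $\Omega_0$.

**Near positivity.** Fix a cell $j$. The $y_i$, $i\in\mathcal M_j$, are independent and bounded by $C\Lambda b_j^{-1/2}$. Let
$$\Omega_j=\Big\{\Big|b_j^{-1}\sum_{i\in\mathcal M_j}\check\varepsilon_i^2-\bar v_j\Big|\le L^{-2}/4\Big\}.$$
By Hoeffding's inequality, $P(\Omega_j^c)\le2\exp(-cb_jL^{-4}\Lambda^{-4})\le\exp(-\Lambda^{90})$.

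On $\Omega_j$ we have $\eta^2=1-\sum y_i^2\asymp L^{-2}$, and $\eta^{-3}\sum|y_i|^3\le CL^3\Lambda b_j^{-1/2}\le\Lambda^{-40}$. Lemma 4.1 shows that the negative part of $f_j$ then has mass at most $C\exp(-\Lambda^{20}/2)$. If $p_j$ denotes the density of $Z_j$ and $\bar f_j=E[1_{\Omega_j}f_j]$, it follows that
$$\|p_j-\bar f_j\|_1\le\exp(-\Lambda^{19}).$$

**Taking the expectation.** By independence,
$$f_j^\circ:=Ef_j=\prod_i\Big(1-\bar y_i\frac d{dz}\Big)\phi,\qquad\bar y_i=Ey_i.$$
By (4.4), $\sum_i|\bar y_i|\le C\rho L^{-1/2}\le\rho/3$.

The Fourier transform of $f_j$ is $e^{-t^2/2}\prod_i(1+\mathrm ity_i)$, and $|1+\mathrm ity|\le e^{t^2y^2/2}$. For $|t|\le\Lambda^{10}$, the transforms of $\bar f_j$ and $f_j^\circ$ therefore differ by at most $\exp(C\Lambda^{22})P(\Omega_j^c)$. For all $t$, both are bounded by $\exp(-ct^2/L^2)$. Fourier inversion gives
$$\|\bar f_j-f_j^\circ\|_\infty\le\exp(-\Lambda^{17}).$$

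**The mixture.** Write $f_j^\circ=\sum_r\beta_r(-d/dz)^r\phi/r!$. Then $\beta_0=1$ and $|\beta_r|\le(\rho/3)^r$. As in Bohr's (1914) theorem on power series, the factor $1/3$ ensures that
$$1+2\sum_{r\ge1}\beta_r\rho^{-r}\cos r\omega\ge0.$$
This is the density, with respect to $d\omega/2\pi$, of a probability measure $\mu_j$ on the circle $\zeta=\rho e^{\mathrm i\omega}$. It satisfies $\int\zeta^rd\mu_j=\beta_r$ for all $r\ge0$. Hence
$$f_j^\circ(z)=\int\phi(z-\zeta)\,\mu_j(d\zeta).$$
In particular $|f_j^\circ|$ has mass at most $e^{-cn^2}$ outside $[-n,n]$. Since $p_j$ and $f_j^\circ$ both integrate to one, the preceding bounds give $\|p_j-f_j^\circ\|_1\le\exp(-\Lambda^{16})$.

The $Z_j$ are independent. With $\mu=\bigotimes_j\mu_j$, the density of $Z$ is thus within $e^{-\Lambda}$ of $\int\phi_J(\cdot-\zeta)\,\mu(d\zeta)$ in $L^1$. On $|z|\le n$ we have $|F|\le\exp(C(\log n)^5)$. The region $|z|>n$ contributes $O(e^{-n})$ to $\tilde F$, because $|\phi_J(z-\zeta)|\le e^{J/2}\phi_J(z-\operatorname{Re}\zeta)$ and $J\le n$. This proves the lemma. ∎

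*Proof of Lemma 2.2.* For $i\in\mathcal M_j$, let $\tilde w_i(x)$ be the mean of the weights $w_{i'}(x)$ over $i'\in\mathcal M_j$. Put $\tilde w_i=0$ for all other $i$. By (4.1), $\tilde w_i-w_i=O(1/(NL))$ for $i\in\bigcup_j\mathcal M_j$. Only $O(N/L)$ other indices lie within $2h$ of a given $x$. Together with (4.5) this gives
$$N\sum_i(\tilde w_i-w_i)^2\le C/L,\qquad\sum_ja_j(x)a_j(x')=\Gamma(x,x')+O(1/L).\tag{4.6}$$
Furthermore $|a_j|\le CL^{-1/2}$, $a_j$ has Lipschitz constant $CL^{-1/2}/h$, and only $O(L)$ of the $a_j(x)$ are nonzero at a given $x$. So Lemma 4.2 applies to $X=\sum_ja_jG_j$ with $\epsilon=1/L$. It gives the assertion on $t_\pm$, and also $s/\hat s=1+O(1/L)$.

On $\Omega_j$ we have $\eta\le C/L$. Lemma 4.1 therefore shows that w.o.p.
$$\max_j\Big|Z_j-\sum_{i\in\mathcal M_j}y_i\Big|\le CL^{-1}\log n.$$
Also $\sum_j|a_j|\le CL^{1/2}$, and $\sum_ja_j\sum_{i\in\mathcal M_j}y_i=\sqrt N\sum_i\tilde w_i\check\varepsilon_i$. By (4.2), (4.4) and (4.6), w.o.p. and uniformly in $x$,
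$$\sum_ja_j(x)Z_j=\sqrt N\sum_iw_i(x)\varepsilon_i+O(L^{-1/2}\log n+\rho).$$
The leading term is $O(\log n)$. It differs from $\sqrt N(\hat m-m)$ by $O(\sqrt Nh^k)=O(\rho)$. Since $\max_j|W_j|\le\log n$ w.o.p., replacing $Z$ by $Z'$ adds only $O(L^{-1/2}\log n)$. Hence $|M(Z')-T|\le CL^{-1/2}\log n\le CL^{-1/4}$. ∎

*Proof of Lemma 2.3.* Let $t$ be $t_+$ or $t_-$, and let $\Pi$ be the corresponding function. Group the cells into consecutive blocks of $4L$ cells; the last block may be shorter. Each block has length at most $4h$.

Let $E_l$ be the event that $|\sum_ja_j(x)G_j|>ts(x)$ for some $x$ in block $l$. It depends only on the $G_j$ with $j\in B_l$, where $B_l$ consists of the block and the $2L$ cells on either side. The sets $B_l$ with odd $l$ are disjoint, and so are those with even $l$.

Put $\pi_l=P(E_l)$. The product of the $1-\pi_l$ over either parity class is at least $P(M(G)\le t)\ge(1-\alpha)/2$. Hence
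$$\alpha/2\le\sum_l\pi_l\le C.$$
By (4.6), $\pi_l\ge1-\Phi(Ct)$. There are at least $1/(4h)\ge n^{1/(2k+1)}/4$ blocks, so $t\ge c\sqrt{\log n}$.

The process $\sum_ja_jG_j$ has bounded variance and increments of $L^2$-norm at most $C|x-x'|/h$. Dudley's entropy bound shows that its expected supremum over a block is bounded. Gaussian concentration then gives $\pi_l\le2e^{-ct^2}$. Consequently $t\le C\sqrt{\log n}$, and $\max_l\pi_l\le n^{-2c_1}$ for some $c_1\in(0,1)$.

Now let $\|\zeta\|_\infty\le L^{-2}$, and put $e_j=\exp(\zeta_jG_j-\zeta_j^2/2)$. These variables are independent with mean one, and
$$\Pi(\zeta)=E\Big[\prod_l(1-1_{E_l})\prod_je_j\Big].$$
Expand the first product and integrate out the $e_j$ that are independent of the events involved. This gives
$$\Pi(\zeta)=\sum_I(-1)^{|I|}E\Big[\prod_{l\in I}1_{E_l}\prod_{j\in\bigcup_{l\in I}B_l}e_j\Big],\tag{4.7}$$
where $I$ runs over all sets of blocks. The last product has modulus at most $\prod_{l\in I}D_l$, where
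$$D_l=\exp\Big(L^{-2}\sum_{j\in B_l}(|G_j|+1)\Big).$$
Since $|B_l|\le8L$, we have $ED_l^{16}\le C$. Also $D_l\le2$ on the event $\max_j|G_j|\le\log n$, which holds w.o.p. Therefore
$$E[1_{E_l}D_l^8]\le C\bar\pi_l,\qquad\bar\pi_l=\pi_l+n^{-2}.$$
Put $Q=\prod_l(1+1_{E_l}D_l)$. The Cauchy–Schwarz inequality separates the two parity classes, within which the factors are independent. Thus
$$EQ^4\le\prod_l\big(E(1+1_{E_l}D_l)^8\big)^{1/2}\le\exp\Big(C\sum_l\bar\pi_l\Big)\le C.$$
By (4.7), $|\Pi(\zeta)|\le EQ\le C$.

A term of (4.7) depends on $\zeta_j$ only if $I$ contains some $l$ with $j\in B_l$. There are at most two such $l$. By Hölder's inequality, the moduli of these terms sum to at most
$$\sum_{l:\,j\in B_l}E[1_{E_l}D_lQ]\le C\sum_{l:\,j\in B_l}\bar\pi_l^{3/4}.$$
Cauchy's estimate bounds $|\partial_j\Pi|$ on the polydisc of half the radius by $CL^2\sum_{l:j\in B_l}\bar\pi_l^{3/4}$. The squares of these bounds sum to at most $CL^5\sum_l\bar\pi_l^{3/2}\le CL^5n^{-c_1}$. Let $d_j$ be the larger of the bounds for $t_+$ and $t_-$. ∎

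*Proof of Proposition 2.1.* Take $A_0=\max\{100/\gamma,(80/c_1)^2\}$. We condition on $\mathcal F$ and work on $\Omega_0$.

**The function $\Theta$.** Lemma 2.3 and the Schwarz lemma give $\Pi_\pm(\zeta)=\Pi_\pm(0)+O(L^{-2})$ for $\|\zeta\|_\infty\le L^{-4}$. On this polydisc, therefore, $\Pi_+-\Pi_-=2/L+O(L^{-2})$, the function $\Theta$ is analytic, and
$$|\Theta|\le1,\qquad|\partial_j\Theta|\le CLd_j.\tag{4.8}$$
By Cauchy's estimate along complex lines, the homogeneous part of $\Theta$ of degree $r$ has modulus at most $(L^4\|\zeta\|_\infty)^r$. Since $L^4\rho\le L^{-A/4}$, we obtain for $\|\zeta\|_\infty\le\rho$ that
$$|\Theta_R(\zeta)-\tfrac12|\le2L^{-A/4},\qquad|\Theta_R(\zeta)-\Theta(\zeta)|\le2L^{-AR/4}\le2n^{-\sqrt A/4}.\tag{4.9}$$

**Reduction to two Gaussian integrals.** Let $q=\lceil(\log n)^2\rceil$. Write $z',z''$ for the values of $Z',Z''$ when $Z=z$, and define
$$F_1(z)=E_W\big[1\{M(z')\le t_-\}+1\{t_-<M(z')\le t_+\}\hat\theta(z'')\big],$$
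$$F_2(z)=E_W\big(2\hat\theta(z'')-1\big)^{2q}.$$
The distance of a real number $\theta$ from $[0,1]$ is at most $(2\theta-1)^{2q}$. Hence
$$|P(\mathcal A\mid\mathcal F,Z)-F_1(Z)|\le F_2(Z).$$
By (4.8), $|\theta_\nu|\le L^{4|\nu|}$. There are at most $(J+1)^R$ coefficients, and $|H_\nu(z)|\le(|z|+\sqrt R)^{|\nu|}$. Thus $|\hat\theta(z)|\le(n+|z|)^{CR}$. Since $R\le\log n$, both $F_1$ and $F_2$ satisfy the growth condition of Lemma 2.1. That lemma, with $F=1$, also shows that $|Z|\le n$ w.o.p. It remains to evaluate $\tilde F_1$ and $\tilde F_2$ for $\|\zeta\|_\infty\le\rho$.

Put $\zeta'=L\zeta/\sqrt{1+L^2}$. If $\zeta$ is real and $Z\sim N(\zeta,I)$, then $Z'$ and $Z''$ are independent, with laws $N(\zeta',I)$ and $N(\zeta'/L,I)$. Since $E\hat\theta(G+\zeta'/L)=\Theta_R(\zeta')$,
$$\tilde F_1(\zeta)=\Pi_-(\zeta')+(\Pi_+-\Pi_-)(\zeta')\,\Theta_R(\zeta'),\qquad\tilde F_2(\zeta)=E\big(2\hat\theta(G+\zeta'/L)-1\big)^{2q}.$$
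Both sides of each identity are entire functions, so the identities hold for complex $\zeta$ too. The definition of $\Theta$ and (4.9) give
$$|\tilde F_1(\zeta)-(1-\alpha)|=|(\Pi_+-\Pi_-)(\Theta_R-\Theta)|(\zeta')\le2n^{-\sqrt A/4}.\tag{4.10}$$

**The bound for $\tilde F_2$.** The addition formula for Hermite polynomials gives
$$\hat\theta(G+\zeta'/L)=\Theta_R(\zeta')+S,\qquad S=\sum_{1\le|\nu|\le R}\frac{L^{|\nu|}\partial^\nu\Theta_R(\zeta')}{\nu!}H_\nu(G).$$
By orthogonality,
$$E|S|^2=\sum_{1\le|\nu|\le R}\frac{L^{2|\nu|}|\partial^\nu\Theta_R(\zeta')|^2}{\nu!}.$$
The polynomial $\partial_j\Theta_R$ is the sum of the first $R$ homogeneous parts of $\partial_j\Theta$. By (4.8) it is bounded by $CRLd_j$ on the polydisc of radius $L^{-4}$. Parseval's identity on the torus with centre $\zeta'$ and radius $L^{-4}/2$ yields
$$\sum_{|\nu|<R}\frac{|\partial^\nu\partial_j\Theta_R(\zeta')|^2}{\nu!}\le R!\,(2L^4)^{2R}(CRLd_j)^2.$$
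Every nonzero multi-index arises from a smaller one by raising some coordinate $j$. Sum over $j$, and use Lemma 2.3 together with $4R\le L$ and $CR^2\le L$. This gives
$$E|S|^2\le L^{11R+8}n^{-c_1}.$$

A real polynomial $P$ of degree at most $R$ in Gaussian variables satisfies $\|P\|_{2q}\le(2q-1)^{R/2}\|P\|_2$ (Janson, 1997, Theorem 5.10). Apply this to the real and imaginary parts of $S$. Since $2q\le L$ and $L^R\le Ln^{1/\sqrt A}\le n^{2/\sqrt A}$,
$$\|S\|_{2q}\le2L^{10R}n^{-c_1/2}\le2n^{20/\sqrt A-c_1/2}\le2n^{-c_1/4}.$$
Together with (4.9), this shows that $\|2\hat\theta(G+\zeta'/L)-1\|_{2q}\le1/2$. Hence $|\tilde F_2(\zeta)|\le4^{-q}$, which is negligible.

Integrate this bound and (4.10) against the probability measure $\mu$, and then over $\mathcal F$. As $E\hat\pi=P(\mathcal A)$, the proposition follows. ∎

*Proof of Lemma 2.4.* Let $Y_i'$ be an independent copy of $Y_i$. By $(A_E)$ and the Paley–Zygmund and Chebyshev inequalities, $P(c\le|Y_i-Y_i'|\le C)\ge c$. On this event the integers $\lfloor Y_i\log n\rfloor$ and $\lfloor Y_i'\log n\rfloor$ differ modulo $P_0$. Since $P_0$ is prime, for $1\le b<P_0$ we get
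$$\big|E\exp(2\pi\mathrm i\,b\lfloor Y_i\log n\rfloor/P_0)\big|^2\le1-c/P_0^2.$$
Each nontrivial Fourier coefficient of $u_r$ is therefore at most $\exp(-cl_0^6/P_0^2)\le\exp(-c(\log n)^2)$ in modulus. So the independent digits $u_r$ are at negligible total variation distance from uniform digits. The spacing $P_0^{-l_0}$ of the values of $U$ is negligible as well. ∎

*Proof of Theorems 2.1 and 2.2.* The order of $t^*$ follows from Lemmas 2.2 and 2.3. Consider the events
$$\mathcal B_+=\{T>t^*+L^{-1/5}\},\qquad\mathcal B_-=\{T\le t^*-L^{-1/5}\},$$
which depend only on the data. On $\mathcal A$ we have $M(Z')\le t_+$, and on its complement $M(Z')>t_-$. By Lemma 2.2, both
$$E[\hat\pi1_{\mathcal B_+}]=P(\mathcal A\cap\mathcal B_+)\quad\text{and}\quad E[(1-\hat\pi)1_{\mathcal B_-}]=P(\mathcal A^c\cap\mathcal B_-)$$
are negligible. Markov's inequality and Lemma 2.4 give
$$P(U<\hat\pi,\ \mathcal B_+)\le P(U<n^{-\lambda})+n^\lambda E[\hat\pi1_{\mathcal B_+}]=O(n^{-\lambda}).$$
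In the same way, $P(U\ge\hat\pi,\ \mathcal B_-)=O(n^{-\lambda})$.

Outside these two events, (2.1) shows that $T\le\hat t$ holds exactly when $U<\hat\pi$. The variables $U$ and $\hat\pi$ are independent, because they use disjoint sets of observations. Lemma 2.4 and Proposition 2.1 now yield
$$P(T\le\hat t)=E\hat\pi+O(n^{-\lambda})=1-\alpha+O(n^{-\lambda}+n^{-\sqrt A/4}).$$
Since $A\ge16\lambda^2$, both theorems follow. ∎

*Proof of Proposition 3.1.* Put $\beta=\sqrt Nh=(\log n)^{-3a/2}$. For a small constant $c_2>0$, let $u=c_2\beta/\log n$ and $\eta=uh$, and take $m(x)=\eta\cos(x/\eta)$.

The partial sums of $\cos(x_i/\eta)$ are $O(n\eta)$, and the sequence $w_i(x)$ has total variation $O(1/N)$. Summation by parts gives $\sup_x|E\hat m(x)|\le C\eta u$.

Let $X=\sqrt N\sum_iw_i\varepsilon_i$ and $T_0=\sup|X|$. For this kernel, $w_i''$ is Lipschitz and of order $1/(Nh^2)$. So (4.2) gives $\sup|X''|\le Ch^{-2}\log n$ w.o.p.

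The process $X$ has at least $c/h$ independent values with variance of order one. Thus $T_0\ge c\sqrt{\log n}$ w.o.p., and $|X|$ attains its maximum at an interior point $x_0$, except with probability $O(n^{-c})$. Then $X'(x_0)=0$. Within distance $2\pi\eta$ of $x_0$ there is a point of $[0,1]$ at which $m=-\eta\operatorname{sign}X(x_0)$. Evaluating $\hat m-m$ there, we obtain
$$T\ge T_0+\beta u(1-Cu)-Cu^2\log n\ge T_0+\beta u/2$$
if $c_2$ is small enough.

Let $t_0$ be the $(1-\alpha)$-quantile of $T_0$. Lemma 4.2 with $\epsilon=1/\Lambda$ gives $t^*\le t_0+O(n^{-c})$ w.o.p. By (4.3),
$$P(T\le t^*)\le P(T_0\le t_0-\beta u/4)+O(n^{-c})\le1-\alpha-c\beta u.$$
Since $\beta u=c_2(\log n)^{-3a-1}$, the proof is complete. ∎
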